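# A dimension-free rate for LP-based lift-and-project separation with separable convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Kılınç, Linderoth and Luedtke generate lift-and-project cuts for bounded convex mixed-integer nonlinear programs from a sequence of cut-generating linear programs (CGLPs). They prove, without a rate, that the violation of the cut converges to the optimal value of the cut-generating nonlinear program. We show that other linearization points give a universal geometric rate when every constraint is a sum of univariate convex functions of linear forms. Each iteration solves one CGLP and adds at most nine tangents per function and side of the disjunction. After $t\ge5$ iterations, the violation is at least the optimal value of the nonlinear program with its nonlinear constraints relaxed by $B(7/8)^{t/2}$, where $B$ measures the scale of the functions. Convergence to the unrelaxed value is linear under a Slater condition or for analytic constraints. With the standard normalization, neither condition is needed. The original procedure can take a number of iterations proportional to the dimension on instances where the new one takes a logarithmic number. For general convex constraints whose nonseparable parts involve $k$ variables, a variant that also computes one centroid per iteration reaches relaxation and error $\varepsilon$ in $O((k+1)\log(1/\varepsilon))$ iterations, for fixed scale parameters. At high accuracy, this order is optimal among deterministic methods that evaluate each function a bounded number of times per iteration.

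**Keywords** Lift-and-project cuts · Extended formulations · Convergence rate · Mixed-integer nonlinear programming

**Mathematics Subject Classification** 90C11 · 90C25 · 90C60

## 1 Introduction

This paper concerns the number of linear programs (LPs) needed to compute a strong lift-and-project cut for a convex mixed-integer nonlinear program

$$
\min\{c^Tx \mid g_j(x)\le 0\ \ \forall j\in J,\quad x\in P,\quad x_I\in\mathbb Z^{|I|}\}. \tag{MINLP}
$$

Here $P=\{x\in\mathbb R^n\mid Ax\le b\}$ is a polytope, $J$ is finite, and the functions $g_j$ are convex and continuously differentiable on $P$.

Stubbs and Mehrotra [24] and Ceria and Soares [7] carried the disjunctive cuts of Balas [2] over to this setting. Their most violated cut comes from a nonlinear program (NLP) with nondifferentiable constraints in about twice as many variables. Zhu and Kuno [26] use one polyhedral relaxation instead, and may miss a violated cut. Bonami [6] solves a smaller NLP and finds a violated cut when there is one, though not necessarily the most violated. Lodi, Tanneau and Vielma [19] solve a conic program when the constraints have an explicit conic form.

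Kılınç, Linderoth and Luedtke [17] avoid NLPs altogether. In the manner of Kelley [16], they solve a cut-generating LP (CGLP), linearize the constraints at two points read from its solution, and repeat. Their main theorem says that the cut is as strong as that of [24] in the limit. They also report that far fewer iterations are needed on extended formulations of separable constraints [14,25]. The theorem bounds the number of iterations in neither case.

In this work we change the linearization points and obtain the following bounds.

- Suppose each $g_j$ is a sum of univariate convex functions of linear forms. This includes all convex quadratic constraints. Then $O(\log(B/\delta))$ CGLPs give a cut at least as strong as the bound from the cut-generating NLP relaxed by $\delta$ (Theorem 2). The implied constant is absolute, and the instance enters only through the scale parameter $B$. The same rate holds for the standard normalization (Theorem 3), which is preferred in the experiments of [17] but is not covered by their theorem.
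- The change is needed. The procedure of [17] can take $\Omega(n)$ iterations to reach constant accuracy on the extended formulation of one ball constraint, where ours takes $O(\log n)$ (Examples 1 and 2).
- For an arbitrary instance, let $k\le n$ be the number of variables in the nonseparable parts. A variant that also computes centroids takes $O((k+1)\log(1/\varepsilon))$ iterations for relaxation and error $\varepsilon$ at fixed scale (Theorem 4). A classical construction gives a matching lower bound on the number of evaluations made by deterministic methods at high accuracy (Proposition 2).

The closest earlier complexity bounds come from continuous optimization. General cutting plane methods need order $n\log(1/\varepsilon)$ iterations [22]. Dong et al. [10] minimize a sum of convex functions with $m$ arguments in total using $O(m\log(m/\varepsilon))$ subgradient evaluations, and Ghadiri et al. [12] give a weighted version. Those evaluations are made one after another. For $m$ univariate functions, ours fall into $O(\log(1/\varepsilon))$ batches of size $O(m)$, with one LP between batches.

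For a separable objective and linear constraints, Meyer [21] proves convergence of local piecewise linear approximations. Hochbaum and Shanthikumar [15] use logarithmically many LPs and even approximate an optimal point. However, their number of breakpoints per function is proportional to $n$ times the largest subdeterminant of the constraint matrix. Chubanov [8] gives a polynomial algorithm for arbitrary matrices. Approximating a general convex function uniformly takes order $\varepsilon^{-1/2}$ tangents [23]. For the special case of quadratics, the lifted approximation of Ben-Tal and Nemirovski [4] has size logarithmic in $1/\varepsilon$. We know of no earlier method for general univariate convex functions in which both the geometric rate and the number of new tangents per function are absolute constants.

Several ingredients are familiar. Constant-factor progress from a local model is the principle of iterative refinement [1]. Linearizing between the LP solution and a center occurs in the in-out method [3], and our step size resembles that of Garg and Könemann [11]. The new ingredient is Lemma 3. It says that Jensen's inequality survives, up to a fixed additive term, when a univariate function is replaced by tangent models built before the points are seen.

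Section 2 gives background, and Sect. 3 shows that the procedure of [17] can be slow. Section 4 treats separable constraints and Sect. 5 general ones. The lower bound is in Sect. 6, and Sect. 7 concludes.

*Notation* The perspective of a function $\phi$ is $\tilde\phi(y,\lambda)=\lambda\phi(y/\lambda)$ for $\lambda>0$, with $\tilde\phi(0,0)=0$. We write $a_+=\max\{a,0\}$. A *dyadic* number is one of the form $2^i$ with $i\in\mathbb Z$. Arithmetic is exact throughout.

## 2 Background

### 2.1 The cut-generating nonlinear program

Fix a point $\bar x\in P$, a split disjunction $\pi x\le\pi_0\vee\pi x\ge\pi_0+1$, and a norm $\|\cdot\|$, either $\|\cdot\|_1$ or $\|\cdot\|_\infty$. Let $P^1,P^2$ be the parts of $P$ on the two sides, and put

$$
R^h=\{x\in P^h\mid g(x)\le0\},\qquad R^{(\pi,\pi_0)}=\operatorname{conv}(R^1\cup R^2).
$$

As in [17], we assume $R^1\cup R^2\ne\emptyset$. Let $D>0$ bound the diameter of $P$, and let $M\ge0$ bound all $g_j$ from above on $P$.

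Let $W$ be the polytope of all $w=(y_1,\lambda_1,y_2,\lambda_2)$ such that

$$
\begin{gathered}
Ay_h\le\lambda_hb,\quad \lambda_h\ge0\quad(h=1,2),\qquad \lambda_1+\lambda_2=1,\\
\pi y_1\le\lambda_1\pi_0,\qquad \pi y_2\ge\lambda_2(\pi_0+1).
\end{gathered}
$$

If $\lambda_h=0$, then $y_h=0$. Otherwise $y_h/\lambda_h\in P^h$, and this point is called a *friend* [9]. For $\delta\ge0$ define

$$
d(\delta)=\min\{\|y_1+y_2-\bar x\| \mid w\in W,\ \ \tilde g_j(y_h,\lambda_h)\le\delta\ \ \forall h,j\}. \tag{1}
$$

For $\delta=0$ this is the NLP of [24]. Its value is the distance from $\bar x$ to $R^{(\pi,\pi_0)}$. By norm duality, it is also the largest violation $\alpha^T\bar x-\beta$ of a valid inequality $\alpha^Tx\le\beta$ with $\|\alpha\|_*\le1$. The following standard estimates relate $d(\delta)$ to $d(0)$.

**Proposition 1** *Let $G=\max_jg_j$.*

(a) *$d(\delta)\to d(0)$ as $\delta\downarrow0$.*

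(b) *Let $\sigma>0$. Suppose that, for each $h$, either $G\le-\sigma$ at some point of $P^h$ or $G\ge\sigma$ on all of $P^h$. Then $d(0)-d(\delta)\le2D\delta/\sigma$.*

(c) *If the $g_j$ are real analytic near $P$, then $d(0)-d(\delta)\le C\delta^\gamma$ for some $C,\gamma>0$ depending on the instance.*

*Proof* The perspectives are continuous on the compact set $W$. Hence every limit point of minimizers of (1), as $\delta\downarrow0$, is feasible for $\delta=0$. This proves (a).

Suppose that, for some $C_0>0$ and $\gamma\in(0,1]$,

$$
\operatorname{dist}(u,R^1\cup R^2)\le C_0\,G(u)_+^\gamma\qquad\forall u\in P^1\cup P^2. \tag{2}
$$

Move each friend of a minimizer of (1) to a nearest point of $R^1\cup R^2$. This gives

$$
d(0)-d(\delta)\le\sum_{h:\lambda_h>0}\lambda_hC_0(\delta/\lambda_h)^\gamma\le2C_0\delta^\gamma .
$$

In case (b), inequality (2) holds with $\gamma=1$ and $C_0=D/\sigma$. On a side with a strictly feasible point, move $u$ toward that point by the fraction $G(u)_+/(G(u)_++\sigma)$. On a side with $G\ge\sigma$, use $D\le DG(u)/\sigma$.

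For (c), we use the error bound of [20]. On a compact set, the distance to the nonempty solution set of finitely many analytic inequalities is at most a constant times a positive power of the residual. This gives (2) on each side with $R^h\neq\emptyset$. On any other side, $G$ is bounded below by a positive constant. Since $G$ is bounded, the exponents can be lowered to a common $\gamma\le1$. □

The hypothesis of (b) holds for some $\sigma$ whenever each nonempty $R^h$ has a point with $g<0$. We call it the Slater condition.

### 2.2 Separability and the cut-generating linear program

We write the constraints as

$$
g_j(x)=g_j^0(x_K)+\sum_{p=1}^{p_j}f_{jp}(a_{jp}^Tx), \tag{3}
$$

where $K$ is a set of $k$ variables and all summands are convex and continuously differentiable. The univariate functions $f_{jp}$ are the *components*. Each is given on a nondegenerate compact interval containing $\{a_{jp}^Tx\mid x\in P\}$. Every instance has this form with $k=n$. We call the constraints *separable* if the terms $g_j^0$ are absent.

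For a component $f$ on $[\underline v,\overline v]$, put

$$
V(f)=(\overline v-\underline v)\big(f'(\overline v)-f'(\underline v)\big),\qquad\text{and let}\qquad B=\max_{j\in J}\sum_pV(f_{jp}).
$$

The quantity $V(f)$ is unchanged by an affine change of variable and by adding an affine function. In particular, affine components contribute nothing to $B$.

For a finite set $S$ of points in the interval, let

$$
f_S(u)=\max_{v\in S}\{f(v)+f'(v)(u-v)\}.
$$

We keep a set $S_{hjp}$ for each side and component. Replacing each summand of (3) by the maximum of its stored linearizations for side $h$ gives a polyhedral model $m_{hj}\le g_j$. The CGLP is

$$
\min\{\|y_1+y_2-\bar x\| \mid w\in W,\ \ \tilde m_{hj}(y_h,\lambda_h)\le0\ \ \forall h,j\}. \tag{4}
$$

In the separable case, its last constraints are written with auxiliary variables $e_{hjp}$ as

$$
\sum_pe_{hjp}\le0,\qquad e_{hjp}\ge f_{jp}(v)\lambda_h+f'_{jp}(v)\big(a_{jp}^Ty_h-v\lambda_h\big)\quad\forall v\in S_{hjp}.
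$$

In an extended formulation, each constraint has one nonlinear component. The auxiliary variables can then be eliminated, and (4) takes the form used in [17].

The value of (4) is the distance from $\bar x$ to $\operatorname{conv}(Q^1\cup Q^2)$, where

$$
Q^h=\{x\in P^h\mid m_{hj}(x)\le0\ \forall j\}\supseteq R^h .
$$

It is therefore at most $d(0)$. An optimal dual solution gives a valid inequality for $R^{(\pi,\pi_0)}$ with $\|\alpha\|_*\le1$ whose violation equals this value.

## 3 Linearizing at the friends can be slow

The procedure of [17] starts without linearizations. After each CGLP it linearizes $g$ on side $h$ at the friend $y_h/\lambda_h$, provided that $\lambda_h>0$. It stops if the friends are feasible.

**Theorem 1** ([17, Theorem 2]) *If this procedure stops, its last CGLP has value $d(0)$. Otherwise the values of its CGLPs converge to $d(0)$.*

Convergence can be slow even on an extended formulation, however ties are broken.

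*Example 1* Let $N\ge10$. The variables are $\xi\in\{0,1\}$, $\zeta$, $v_0,\dots,v_N$ and $s_1,\dots,s_N$. The polytope $P$ is given by

$$
\begin{gathered}
v,s\ge0,\qquad \sum_{i=0}^Nv_i=1,\qquad v_0\le2\xi,\qquad v_0\le2(1-\xi),\\
\sum_{i=1}^Ns_i\le\frac2N,\qquad \zeta=\sum_{i=1}^N\Big(1+\frac iN\Big)v_i .
\end{gathered}
$$

The nonlinear constraints are $v_i^2-s_i\le0$ for $i=1,\dots,N$, so this is the extended formulation of $\sum_{i\ge1}v_i^2\le2/N$. Let $\bar x$ have $\xi=1/2$, $v_0=1$ and all other coordinates zero. We use the disjunction on $\xi$ and the norm $\|\cdot\|_\infty$.

On $\operatorname{conv}(P^1\cup P^2)$ we have $v_0=0$ and $\zeta\ge1$, so the distance to $\bar x$ equals $\zeta$. Hence each friend of a CGLP solution minimizes $\zeta$ over its set $Q^h$.

We claim that before iteration $t\le N$, all stored points have $v_i=0$ for $i\ge t$. This is vacuous for $t=1$. If it holds for $t$, then the only linearization of a constraint $i\ge t$ is $s_i\ge0$. Mass on any $v_i$ with $i>t$ can therefore be moved to $v_t$, which lowers $\zeta$. So the new friends have $v_i=0$ for $i>t$, and the claim follows. Moreover, $Q^h$ contains a point with $v_t=1$ and $s=0$. Thus the $t$th CGLP has value at most $1+t/N$.

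On $R^1\cup R^2$, the Cauchy–Schwarz inequality and $\sum_{i\ge1}(1/2-i/N)_+^2\le N/24$ give

$$
\zeta=\frac32-\sum_{i=1}^N\Big(\frac12-\frac iN\Big)v_i\ge\frac32-\frac1{\sqrt{12}}>1.2 .
$$

The error therefore exceeds $0.1$ in each of the first $\lfloor N/10\rfloor$ iterations.

## 4 An LP-based strategy with a dimension-free rate

In Example 1, nothing is learned about a component until a friend moves in its direction. We instead keep tangents at geometrically increasing distances from a weighted average of the past friends. A binary counter, driven by the distance this average has traveled, renews one distant pair of tangents at a time.

### 4.1 Choosing the linearization points of one component

Let $f$ be a component, with its interval rescaled to $[0,1]$. The following *tracking rule* maintains a total weight $\Omega$, a center $c$, a dyadic radius $r$, a path length $\ell$ and a set $S$. Initially

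$$
\Omega_0=1,\qquad c_0=r_0=\tfrac12,\qquad \ell_0=0,\qquad S_0=\{\tfrac12\}.
$$

Step $t$ receives a point $u_t\in[0,1]$ and a weight $0<\omega_t\le\Omega_{t-1}/7$, and proceeds as follows.

1. Set $\Omega_t=\Omega_{t-1}+\omega_t$, $\theta_t=\omega_t/\Omega_t$ and $c_t=(1-\theta_t)c_{t-1}+\theta_tu_t$.
2. Set $s_t=|c_t-c_{t-1}|$ and $\ell_t=\ell_{t-1}+s_t$. Let $r_t$ be the largest dyadic number not exceeding $\max\{s_t,r_{t-1}/4\}$.
3. Let $\mathcal D_t$ consist of $r_t/4$, $r_t/2$, $r_t$ and, if $s_t>0$, the largest dyadic number that has an integer multiple in $(\ell_{t-1},\ell_t]$.
4. Form $S_t$ by adding to $S_{t-1}$ the point $c_t$ and those points $c_t\pm6q$, $q\in\mathcal D_t$, that lie in $[0,1]$.

A step adds at most nine points, and

$$
\theta_t\le\tfrac18,\qquad r_t\ge r_{t-1}/4,\qquad s_t<2r_t. \tag{5}
$$

**Lemma 1** *If $u\in[0,1]$ and $|u-c_t|\ge2r_t$, then $S_t$ contains a point between $c_t+(u-c_t)/4$ and $u$.*

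*Proof* The hypothesis cannot hold for $t=0$, so let $t\ge1$. Choose a dyadic $q$ with $8q\le|u-c_t|<16q$. Then $q\le1/8$. Also $q>r_t/8$, and hence $q\ge r_t/4$. Let $t'$ be the last step up to $t$ with $q\in\mathcal D_{t'}$, or $t'=0$ if there is none.

Suppose $t'<i\le t$ and $q\ge r_i/4$. Since $q\notin\mathcal D_i$, we have $q\ge2r_i\ge r_{i-1}/2$. Backward induction from $i=t$ therefore gives $q\ge2r_i$ for all $t'<i\le t$. If $t'=0$, it also gives $q\ge r_0/2=1/4$, which is false. Thus $t'\ge1$.

For $t'<i\le t$, (5) gives $s_i<q$. So $(\ell_{i-1},\ell_i]$ contains at most one multiple of $q$. If that multiple were odd, the interval would contain no multiple of $2q$, and $q$ would belong to $\mathcal D_i$. Hence $(\ell_{t'},\ell_t]$ contains no odd multiple of $q$, and

$$
|c_t-c_{t'}|\le\ell_t-\ell_{t'}<2q .
$$

One of the points $c_{t'}\pm6q$ therefore lies on the same side of $c_t$ as $u$, at a distance between $4q$ and $8q$. It lies in the required range, hence in $[0,1]$, and it was added at step $t'$. □

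**Lemma 2** *For all $t$ we have $[c_t-r_t,c_t+r_t]\subseteq[0,1]$. The numbers $\Phi_t=\frac12\big(f(c_t-r_t)+f(c_t+r_t)\big)$ satisfy*

$$
\Phi_t\le(1-\theta_t)\Phi_{t-1}+\theta_tf_{S_{t-1}}(u_t)\qquad(t\ge1). \tag{6}
$$

*Proof* We use induction, the inclusion being clear for $t=0$. Write $c,r,S$ for the data after step $t-1$, and $u,\theta,s$ for $u_t,\theta_t,s_t$. Adding an affine function to $f$ changes both sides of (6) by its value at $c_t$. We may therefore assume $f(c)=f'(c)=0$. Then $f\ge0$, and $f_S\ge0$ because $c\in S$. We treat $u\ge c$; the other case is symmetric.

*Case 1: $s<r/4$.* Here $r_t=r/4$, so $c_t+r_t\in[c,c+r/2]$ and $c_t-r_t\in[c-r/2,c]$. This proves the inclusion. Convexity gives $f(c_t\pm r_t)\le\frac12f(c\pm r)$. Thus $\Phi_t\le\frac12\Phi_{t-1}$, which implies (6).

*Case 2: $s\ge r/4$.* Here $r_t\le s$ and $u-c=s/\theta\ge8s\ge2r$. By Lemma 1 there is $v\in S$ with $c+2s\le v\le u$. Both points $c_t\pm r_t$ lie in $[c,v]$, which proves the inclusion. Put $\kappa=f(v)/(v-c)$. On $[c,v]$ the function lies below its chord, so $\Phi_t\le\kappa s$. Since $f'(v)\ge\kappa$,

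$$
f_S(u)\ge f(v)+\kappa(u-v)=\kappa(u-c).
$$

Hence $\Phi_t\le\theta f_S(u)$, which again implies (6). □

**Lemma 3** *For any inputs to $t\ge1$ steps of the tracking rule, the weighted mean $\bar u=\sum_i\omega_iu_i/\sum_i\omega_i$ satisfies*

$$
\Big(\sum_{i=1}^t\omega_i\Big)f(\bar u)\le\sum_{i=1}^t\omega_if_{S_{i-1}}(u_i)+\tfrac12V(f). \tag{7}
$$

*Proof* Adding an affine function changes both sides equally, so assume $f(\bar u)=f'(\bar u)=0$. Then $f\ge0$. Multiplying (6) for step $i$ by $\Omega_i$ and summing gives

$$
0\le\Omega_t\Phi_t\le\Phi_0+\sum_{i=1}^t\omega_if_{S_{i-1}}(u_i).
$$

By convexity, $f(1)\le f'(1)(1-\bar u)\le f'(1)$ and $f(0)\le-f'(0)\bar u\le-f'(0)$. Hence $\Phi_0\le V(f)/2$. □

The additive term in (7) stays fixed, while the total weight may grow geometrically.

### 4.2 The algorithm and its convergence

We run one copy of the tracking rule for each triple $(h,j,p)$, and it maintains the set $S_{hjp}$. All copies on side $h$ receive the same weights. They share a total weight $\Omega^h$, which is initially one.

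> **Update**$(w)$
>
> 1. Set $\tau=\min\{\Omega^h/(7\lambda_h)\mid\lambda_h>0\}$.
> 2. For each $h$ with $\lambda_h>0$, give every copy $(h,j,p)$ the point $a_{jp}^Ty_h/\lambda_h$ and the weight $\tau\lambda_h$. This increases $\Omega^h$ by $\tau\lambda_h$.

> **Algorithm 1: Cut generation for separable constraints**
>
> 1. Initialize all copies of the tracking rule.
> 2. For $t=1,2,\dots$, solve (4), let $w^t$ be any optimal solution and $d_t$ its value, and call Update$(w^t)$.

We state the effect of the updates in a form that will also serve in Sect. 5.

**Lemma 4** *Apply Update to $w^1,\dots,w^t\in W$, with resulting steps $\tau_1,\dots,\tau_t$. Let $m^i_{hj}$ be the models just before the $i$th call. If terms $g_j^0$ are present, assume that their models on each side are then exact at that side's friend of $w^i$. Put $T=\sum_i\tau_i$ and $\bar w=\sum_i\tau_iw^i/T$. Then*

$$
T+2=\Omega^1+\Omega^2\ge2(8/7)^{t/2}, \tag{8}
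$$

*and, for all $h$ and $j$,*

$$
T\,\tilde g_j(\bar y_h,\bar\lambda_h)\le\sum_{i=1}^t\tau_i\,\tilde m^i_{hj}(y^i_h,\lambda^i_h)+\frac B2. \tag{9}
$$

*Proof* A call increases $\Omega^1+\Omega^2$ by $\tau$. It multiplies one of the two weights by $8/7$ and does not decrease the other. Thus $\Omega^1\Omega^2\ge(8/7)^t$, and (8) follows from the arithmetic–geometric mean inequality.

If $\bar\lambda_h=0$, all perspectives in (9) vanish. Otherwise consider the calls with $\lambda_h^i>0$. Their weights $\tau_i\lambda_h^i$ sum to $T\bar\lambda_h$, and the weighted mean of their friends is $\bar y_h/\bar\lambda_h$. Apply Lemma 3 to each $f_{jp}$ and the ordinary Jensen inequality to $g_j^0$. Adding the results gives (9). □

**Theorem 2** *Suppose the constraints are separable. For every $t\ge5$, Algorithm 1 satisfies*

$$
d\big(B(7/8)^{t/2}\big)\le d_t\le d(0).
$$

*Its $t$th CGLP has at most $9t$ linearizations per component and side. In particular, $d_t\to d(0)$. Under the Slater condition of Proposition 1(b),*

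$$
d(0)-d_t\le\frac{2DB}{\sigma}\Big(\frac78\Big)^{t/2}.
$$

*If the $g_j$ are real analytic near $P$, the error decays geometrically without that condition, with a ratio that may depend on the instance.*

*Proof* The bound $d_t\le d(0)$ and the number of linearizations follow from the construction. No linearization is removed, so $d_1\le\dots\le d_t$. The average $\bar w$ of Lemma 4 lies in $W$, and convexity of the norm gives

$$
\|\bar y_1+\bar y_2-\bar x\|\le d_t .
$$

Each $w^i$ is feasible for the $i$th CGLP, so the sum in (9) is nonpositive. For $t\ge5$ we have $(8/7)^{t/2}\ge4/3$, and therefore

$$
\tilde g_j(\bar y_h,\bar\lambda_h)\le\frac B{2T}\le\frac{B}{4\big((8/7)^{t/2}-1\big)}\le B(7/8)^{t/2}.
$$

Thus $\bar w$ is feasible for (1) with $\delta=B(7/8)^{t/2}$, which proves the lower bound on $d_t$. The other statements follow from Proposition 1. □

For $B>0$, a violation of at least $d(\delta)$ is thus reached after $\max\{5,\lceil15\ln(B/\delta)\rceil\}$ CGLPs. The algorithm does not need to know $\delta$, $B$ or $\sigma$. Like the procedure of [17], it gives a valid inequality in every iteration. The proof is unaffected if further linearizations are added, for instance at the friends.

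*Example 2 (Example 1, continued)* With the interval $[0,1]$ for each $v_i$, we have $B=2$, and we may take $D=2$. The choice $v_i=1/N$, $s_i=2/N^2$ for $i\ge1$ gives a Slater point on each side, with $\sigma=1/N^2$. Hence $d(0)-d_t\le8N^2(7/8)^{t/2}$. Algorithm 1 reaches error $0.1$ within $\lceil15\ln(80N^2)\rceil$ iterations, whereas linearizing at the friends takes more than $\lfloor N/10\rfloor$.

### 4.3 The standard normalization

Let $X\supseteq P$ be a bounded box on which the separable representation holds, and choose the intervals of the components to cover $X$. The CGLP for the standard normalization is

$$
\begin{aligned}
\text{minimize}\quad&\eta\\
\text{subject to}\quad& y_1+y_2=\bar x,\quad\lambda_1+\lambda_2=1,\quad\lambda_h\ge0,\quad y_h\in\lambda_hX,\\
&Ay_h-\lambda_hb\le\eta\mathbf 1,\qquad \tilde m_{hj}(y_h,\lambda_h)\le\eta\quad\forall h,j,\\
&\pi y_1-\lambda_1\pi_0\le\eta,\qquad\lambda_2(\pi_0+1)-\pi y_2\le\eta .
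\end{aligned}\tag{10}
$$

On an extended formulation, this is the variant of [17] that leaves the variable bounds unrelaxed. It is feasible, since $y_h=\bar x/2$ and $\lambda_h=1/2$ work for large $\eta$. Let $\eta^*$ be the value of (10) with $g_j$ in place of $m_{hj}$.

**Theorem 3** *Suppose the constraints are separable on $X$. Run Algorithm 1 with (10) in place of (4), and let $\eta_t$ be the $t$th value. Then, without any constraint qualification,*

$$
0\le\eta^*-\eta_t\le B(7/8)^{t/2}\qquad(t\ge5).
$$

*Proof* The models increase and lie below $g$, so $\eta_1\le\dots\le\eta_t\le\eta^*$. Of the constraints defining $W$, Lemma 4 uses only $\lambda_h\ge0$, $\lambda_1+\lambda_2=1$ and $y_h\in\lambda_hP$. It therefore holds with $X$ in place of $P$. By (9) and convexity, $\bar w$ together with $\eta=\eta_t+B/(2T)$ is feasible for the problem defining $\eta^*$. As before, $B/(2T)\le B(7/8)^{t/2}$. □

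## 5 Constraints that are not separable

We now allow the terms $g_j^0$ in (3). We treat them by the center of gravity method (see [22]), with a level chosen as in [18], and keep the tracking rule for the components. The two iteration counts add.

Fix $\delta>0$ and $0<\varepsilon\le D$. Put $\rho=D/\delta$ and $U_0=D+\rho(M+B)$, and define on $W$

$$
F(w)=\|y_1+y_2-\bar x\|+\rho\max_{h,j}\tilde g_j(y_h,\lambda_h)_+ .
$$

Let $\hat F$ be the same function with the current models in place of $g$. Then $0\le\hat F\le F\le D+\rho M$. Let $\Pi w=((y_1)_K,(y_2)_K,\lambda_1)$. The polytope $Z=\Pi W$ has dimension $\nu\le2k+1$, and

$$
\psi(z)=\min\{\hat F(w)\mid w\in W,\ \Pi w=z\}
$$

is a polyhedral convex function on $Z$. A point of $Z$ determines the weights $\lambda_h$ and the $K$-coordinates of the friends.

> **Algorithm 2: Cut generation for general constraints**
>
> Initialize the tracking rules, linearize each $g_j^0$ at $\bar x_K$ on both sides, and set $U=U_0$. Then repeat:
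>
> 1. Compute $L=\min_W\hat F$. If $U-L\le\varepsilon$, solve (4) and stop.
> 2. Let $z$ be the centroid of $C=\{z'\in Z\mid\psi(z')\le(U+L)/2\}$. On each side with $\lambda_h>0$, linearize all $g_j^0$ at the point $(y_h)_K/\lambda_h$ given by $z$.
> 3. Minimize the updated $\hat F$ over $\{w\in W\mid\Pi w=z\}$. Let $w$ be a minimizer and $\varphi$ its value.
> 4. If $\varphi\le(U+L)/2$, call Update$(w)$. Then set $\theta=\tau/(\Omega^1+\Omega^2)$, using the new weights, and replace $U$ by $(1-\theta)U+\theta\varphi$.

An iteration is *serious* if it calls Update, and *null* otherwise. Each iteration solves two LPs, evaluates each $g_j^0$ at most twice, and computes one centroid.

**Theorem 4** *Let $\mathcal L=\ln(2U_0/\varepsilon)$. For any constraints of the form (3), Algorithm 2 stops after at most $(16k+40)\mathcal L$ iterations, of which at most $32\mathcal L$ are serious. Its final CGLP has value at least $d(\delta)-\varepsilon$.*

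*Proof* We first show that $\min_WF\le U$ at all times. This is clear initially. After $t\ge1$ serious iterations with values $\varphi_1,\dots,\varphi_t$, we have

$$
(T+2)U=2U_0+\sum_i\tau_i\varphi_i .
$$

Step 2 supplies the exactness required in Lemma 4. Hence (9) and convexity give $TF(\bar w)\le\sum_i\tau_i\varphi_i+\rho B/2$. Adding $2F(\bar w)\le2D+2\rho M$ yields $F(\bar w)\le U$.

Every $w\in W$ satisfies $F(w)\ge d(\delta)$, because either $w$ is feasible for (1) or $F(w)\ge\rho\delta=D\ge d(\delta)$. The value of (4) is at least $L$. At termination it is therefore at least $U-\varepsilon\ge d(\delta)-\varepsilon$.

*Serious iterations.* The gap $\Delta=U-L$ starts at no more than $U_0$ and never increases. A serious iteration multiplies it by at most $1-\theta/2$. We have $\theta\le1/8$, and by (8) the first $t$ values of $\theta$ satisfy

$$
\prod_i(1-\theta_i)=\frac2{T+2}\le(7/8)^{t/2}.
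$$

Concavity gives $\ln(1-\theta)\ge8\theta\ln(7/8)$ on $[0,1/8]$, so $\sum_i\theta_i\ge t/16$. Thus $\Delta\le U_0\exp(-t/32)$. There are at most $32\ln(U_0/\varepsilon)+1\le32\mathcal L$ serious iterations.

*Null iterations.* If $\nu=0$, step 2 adds nothing new after the first iteration, so at most one iteration is null. Let $\nu\ge1$, and measure volume in the affine hull of $Z$. For a convex function $\phi$ on $Z$ with minimum $\phi_*$, contraction toward a minimizer shows that

$$
\operatorname{vol}\{\phi\le b\}\le\Big(\frac{b-\phi_*}{a-\phi_*}\Big)^\nu\operatorname{vol}\{\phi\le a\}\qquad(\phi_*<a\le b). \tag{11}
$$

At the start of an iteration with $\Delta>\varepsilon$, put $\Psi=\Delta^{2\nu}\operatorname{vol}C$. Compare two consecutive such iterations, marking the second by primes. Let $\kappa=(L'-L)/\Delta\in[0,1)$. Then $\Delta'\le(1-\kappa)\Delta$ and $\psi'\ge\psi$, and the new level is at most $L+(1+\kappa)\Delta/2$. Applying (11) to $\psi$ gives

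$$
\Psi'\le\big[(1+\kappa)(1-\kappa)^2\big]^\nu\Psi\le\Psi .
$$

If $\kappa\ge1/3$, the bracket is at most $16/27<2/3$.

Now suppose that $\kappa<1/3$ and the first of the two iterations is null. The closed convex set $\{\psi'\le L+\Delta/2\}$ lies in $C$ and does not contain its centroid. By Grünbaum's theorem [13], a closed halfspace containing the centroid of a convex body contains at least the fraction $\exp(-1)>1/3$ of its volume. So this set has volume at most $\frac23\operatorname{vol}C$. Applying (11) to $\psi'$ gives

$$
\Psi'\le\frac23\Big[\frac{(1-\kappa)^3}{1-2\kappa}\Big]^\nu\Psi\le\frac23\Psi .
$$

Thus $\Psi$ never increases, and a null iteration other than the last iteration multiplies it by at most $2/3$.

Initially $\Psi\le U_0^{2\nu}\operatorname{vol}Z$. Since $0\le\psi\le U_0$, (11) also gives $\Psi\ge\varepsilon^{3\nu}(2U_0)^{-\nu}\operatorname{vol}Z$ while $\Delta>\varepsilon$. The number of null iterations is therefore at most

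$$
1+\frac{\nu\ln(2U_0^3/\varepsilon^3)}{\ln(3/2)}\le8\nu\mathcal L .
$$

For every $\nu\ge0$ there are thus at most $8(2k+1)\mathcal L$ null iterations. Adding the serious ones completes the proof. □

By Proposition 1(a), the final value tends to $d(0)$ as $\delta,\varepsilon\to0$. Under the Slater condition, the choice $\delta=\sigma\varepsilon/(2D)$ gives a violation of at least $d(0)-2\varepsilon$.

The centroid requires no evaluation of $g$, but it is not obtained from a single LP, and Theorem 4 does not count its cost. The proof works for any $z\in C$ such that every closed halfspace containing $z$ holds a third of the volume of $C$. Random sampling is the usual way to find such points [5].

## 6 A lower bound

To see that the orders in Theorems 2 and 4 cannot be improved, we adapt the classical resisting oracle of Nemirovski and Yudin [22]. Consider the instances

$$
(\xi,\zeta,v)\in P=[0,1]\times[0,5]\times[-1,1]^k,\qquad f(v)+3-\zeta\le0, \tag{12}
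$$

where $f$ is smooth and convex, with $|f|\le1$ and $\|\nabla f\|_1\le1/4$ on the cube. Use the disjunction $\xi\le0\vee\xi\ge1$, the point $\bar x=(1/2,0,0)$ and the norm $\|\cdot\|_\infty$. Then $d(0)=3+\min f$, and we may take $D=5$, $M=4$ and $\sigma=1$. For $k=1$ the constraint is separable, with $B\le1$.

**Proposition 2** *Let $k,N\ge1$ be integers and $\epsilon=16^{-N}/(8kN)$. Suppose a deterministic method evaluates $(f,\nabla f)$ at most $kN$ times and, on every instance (12), returns a valid inequality for $R^{(\pi,\pi_0)}$ with $\|\alpha\|_1\le1$. Then on some instance its violation is at most $d(0)-2\epsilon$.*

*Proof* We may assume there are exactly $kN$ queries. Divide them into $N$ stages of $k$ queries, and put $c^0=0$. Stage $i$ defines $c^i$ one coordinate at a time. Given query $v^t$ in this stage, choose an undefined coordinate $l$ that maximizes $|v^t_l-c_l^{i-1}|$. Set $c^i_l=c_l^{i-1}\pm4^{-i}$, moving away from $v_l^t$, and put

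$$
\phi_t(v)=4^{-i}\big(|v_l-c^i_l|-4^{-i}/2\big)-t\epsilon,\qquad f_t=\max_{s\le t}\phi_s .
$$

Answer the query using the convolution of $f_t$ with a fixed smooth probability density supported in $[-\epsilon,\epsilon]^k$.

Let $r=\|v^t-c^i\|_\infty$. By the choice of $l$, we have $r\ge4^{-i}$, and this norm is attained at a coordinate defined no later than step $t$. Put $E=4^{-i}(r-4^{-i}/2)$, so that $E\ge4^{-i}r/2\ge16^{-N}/2$. Then

$$
f_t(v^t)\ge E-t\epsilon\ge3\epsilon .
$$

For $s>t$ we have $\phi_s(v^t)\le E-s\epsilon$. This is immediate within stage $i$. For a later stage $i'$, it follows from $\|c^{i'}-c^i\|_\infty\le4^{-i}/3$ and $4^{-i-1}(r+4^{-i}/3)\le4^{-i}r/3$.

Let $f^-=f_{kN}$ and $f^+=\max\{f^-,2\epsilon\}$. All pieces are $1/4$-Lipschitz in $\|\cdot\|_\infty$, so $f_t$, $f^-$ and $f^+$ agree within distance $2\epsilon$ of $v^t$. The convolutions of $f^-$ and $f^+$ define instances (12) that are consistent with all answers. The method therefore returns the same inequality on both.

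Since $f^-(c^N)\le-\epsilon$ and convolution changes values by at most $\epsilon/4$, the first instance has $d(0)\le3$. The violation is thus at most $3$. The second instance has $d(0)\ge3+2\epsilon$. □

For errors $\varepsilon$ below a small constant times $k^{-2}$, this gives $\Omega(k\log(1/\varepsilon))$ evaluations. By Proposition 1(b), the bound also applies to the relaxed guarantees with $\delta=\varepsilon$. Taking $k=1$ covers the separable case.

## 7 Conclusion

For separable convex constraints, the cut-generating NLP can be approximated to constraint tolerance $\delta$ with $O(\log(B/\delta))$ CGLPs, whatever the number of variables and constraints. The only change to the procedure of [17] on an extended formulation is the choice of linearization points. With one centroid computation per iteration, general constraints cost an additional factor of order $k+1$, and this factor is unavoidable in the sense of Sect. 6.

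We have not optimized the constants or tested the algorithms computationally. The bounds count iterations and evaluations, not bit operations. It would be useful to know whether the bound of Theorem 4 can be attained with a constant number of LPs per iteration and no centroid computation.
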